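# A SHORT PROOF OF THE ROBUSTNESS OF SIMULTANEOUS ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Wang showed that, under the restricted isometry property (RIP), simultaneous orthogonal matching pursuit (SOMP) robustly recovers every joint $K$-sparse signal in a number of iterations proportional to $K$. We give a short, self-contained proof that expands one square and evaluates one integral. It needs no induction, no ordering of the rows and no dyadic division of the support. It covers the whole parameter range of their theorems, with the explicit residual constant $\sqrt2$. For $\lceil 2.8K\rceil$ iterations, the admissible isometry constant grows from $2\cdot10^{-5}$ to $0.029$. A variation shows that $\lceil(1+\varepsilon)K\rceil$ iterations suffice under an isometry bound depending only on $\varepsilon$.

***Index Terms*—** Greedy algorithms, joint sparsity, restricted isometry property, iteration complexity.

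## 1. INTRODUCTION

In the multiple measurement vectors model, one observes

$$\mathbf Y=\mathbf\Phi\mathbf X+\mathbf W,\tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ is a known matrix with columns $\phi_i$ and $\mathbf W\in\mathbb R^{m\times r}$ is arbitrary noise. The unknown $\mathbf X\in\mathbb R^{n\times r}$ is joint $K$-sparse: its row support $\operatorname{rsupp}(\mathbf X)$ has at most $K$ elements. SOMP [1], shown in Algorithm 1, estimates this support one index at a time. For $r=1$ it is orthogonal matching pursuit (OMP).

> **Algorithm 1: SOMP**
>
> **Input:** $\mathbf\Phi$, $\mathbf Y$, $K$ and an iteration count $k_{\max}$.
>
> **Initialize:** $S^0=\emptyset$, $\hat{\mathbf X}^0=\mathbf 0$, $\mathbf R^0=\mathbf Y$.
>
> **For** $k=1,\dots,k_{\max}$:
> 1. Form $S^k$ by adding to $S^{k-1}$ an index $i\notin S^{k-1}$ that maximizes $\|\phi_i^T\mathbf R^{k-1}\|_2$.
> 2. Let $\hat{\mathbf X}^k$ minimize $\|\mathbf Y-\mathbf\Phi\mathbf U\|_F$ subject to $\operatorname{rsupp}(\mathbf U)\subseteq S^k$.
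> 3. Set $\mathbf R^k=\mathbf Y-\mathbf\Phi\hat{\mathbf X}^k$.
>
> **Output:** a set $\hat S\subseteq S^{k_{\max}}$ indexing $K$ rows of $\hat{\mathbf X}^{k_{\max}}$ of largest $\ell_2$-norm, and the least-squares estimate $\hat{\mathbf X}$ supported on $\hat S$.

Step 1 uses the $\ell_2$-norm, which is the rule analyzed by Zhang and Wang [2, Eq. (7)]. Their algorithm listing prints an $\ell_1$-norm. Remark 2 treats that rule as well, and shows that their theorems can hold as stated only under the $\ell_2$ reading.

The restricted isometry constant $\delta_p$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2\tag{2}$$

for all $p$-sparse $\mathbf x$. The RIP of order $p$ means $\delta_p<1$. Summing over columns extends (2) to joint $p$-sparse matrices in the Frobenius norm.

T. Zhang [3] proved that $30K$ iterations of OMP give robust recovery when $\delta_{31K}<1/3$. Wang and Shim [4] lowered the count to $\lceil2.8K\rceil$ for noiseless measurements and a small isometry constant. Zhang and Wang [2] extended that result to the model (1). These proofs sort the unselected support, divide it into dyadic groups, locate a critical group and induct on the number of unselected indices.

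The simplest earlier proof we know is that of Cohen, Dahmen and DeVore [5] for $r=1$. It combines an exponential decay estimate, a count of unselected indices and a two-case induction on best approximation errors. It uses over $100K$ iterations. Livshitz and Temlyakov [6] reached $(1+\varepsilon)K$ iterations for special signals, such as those with random or equal-magnitude coefficients.

The main theorem of [2] is as follows. Suppose that $\mathbf\Phi$ has unit-norm columns and that $\lambda^k$ support indices are unselected after $k$ iterations. Let $\delta=\delta_{k+\lceil(c+1)\lambda^k\rceil}<1$. If $c>\max\{c',c''\}$ for some $t>0$, then $\|\mathbf R^{k+\lceil c\lambda^k\rceil}\|_F\le C_0\|\mathbf W\|_F$ with an absolute constant $C_0$. Here

$$c''=\frac{4}{(1-\delta)^2}\ln\frac{2}{1-q},\qquad q=\sqrt{1-\frac{1-\delta}{(1+t)(1+\delta_{\lambda^k})}},\tag{3}$$

and $c'$ is a second threshold, involving $\delta_{k+\lambda^k+1}$, which we will not need.

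We prove this conclusion with $C_0=\sqrt2$ under the weaker condition

$$c\ge c_*(\delta):=\frac4{1-\delta}-\frac4{3+\delta}.\tag{4}$$

The idea is to compare each row norm of $\mathbf X$ with the current largest correlation. After an integration over all correlation levels, each iteration counts for exactly $1$ and each row for exactly $c_*(\delta)$, whatever its norm.

Our notation follows [2]. We write $S=\operatorname{rsupp}(\mathbf X)$, $\Lambda^k=S\setminus S^k$ and $\lambda^k=|\Lambda^k|$. For an index set $D$, the matrices $\mathbf X^D$ and $\mathbf\Phi_D$ consist of the corresponding rows and columns. We also put $x_+=\max\{x,0\}$ and

$$a_i=\|\mathbf X^i\|_2,\qquad \mu_j=\max_i\|\phi_i^T\mathbf R^j\|_2 .$$

The columns of $\mathbf\Phi$ have unit norm except in Remark 2.

## 2. RESIDUAL ANALYSIS OF SOMP

The normal equations give $\phi_i^T\mathbf R^j=\mathbf 0$ for $i\in S^j$. Hence the column $\phi$ selected in iteration $j+1$ attains $\mu_j$. The least-squares update is at least as good as an update along $\phi$ alone, so

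$$\|\mathbf R^{j+1}\|_F^2\le\|\mathbf R^j-\phi\phi^T\mathbf R^j\|_F^2=\|\mathbf R^j\|_F^2-\mu_j^2.\tag{5}$$

Thus a large correlation removes much energy. The first proposition shows that a small correlation can occur only when little energy is left.

**Proposition 1.** *Let $\delta_{|S\cup S^j|}\le\delta<1$. Put $\alpha=1-\delta$, $\beta=2(1+\delta)$ and $g(u)=\min\{(2u-\alpha)_+,\beta\}$. Then*

$$\|\mathbf R^j\|_F^2\le2\|\mathbf W\|_F^2+\sum_{i\in\Lambda^j}a_i^2\,g(\mu_j/a_i).\tag{6}$$

*Proof.* Split $\Lambda^j$ into disjoint sets $T$ and $D$. Let $\mathbf H$ be $\mathbf X-\hat{\mathbf X}^j$ with the rows in $D$ replaced by zero. Expanding a square gives

$$\|\mathbf R^j\|_F^2=\|\mathbf R^j-\mathbf\Phi\mathbf H\|_F^2+2\langle\mathbf\Phi^T\mathbf R^j,\mathbf H\rangle_F-\|\mathbf\Phi\mathbf H\|_F^2.\tag{7}$$

The matrix $\mathbf H$ is supported on $S^j\cup T$ and agrees with $\mathbf X$ on $T$, while $\mathbf\Phi^T\mathbf R^j$ vanishes on $S^j$. Together with (1) and (2), this yields

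$$\begin{aligned}
\|\mathbf R^j-\mathbf\Phi\mathbf H\|_F^2&=\|\mathbf W+\mathbf\Phi_D\mathbf X^D\|_F^2\le2\|\mathbf W\|_F^2+\beta\sum_{i\in D}a_i^2,\\
\langle\mathbf\Phi^T\mathbf R^j,\mathbf H\rangle_F&\le\mu_j\sum_{i\in T}a_i,\\
\|\mathbf\Phi\mathbf H\|_F^2&\ge\alpha\sum_{i\in T}a_i^2 .
\end{aligned}$$

So an index $i$ contributes $2\mu_ja_i-\alpha a_i^2$ to the bound if it lies in $T$, and $\beta a_i^2$ if it lies in $D$. Placing each index where it contributes less gives (6). $\square$

The expansion (7) is standard; see [5, Lemma 2.2], which is attributed there to [3], and [4, Eq. (A.13)]. Those arguments go on to replace the individual magnitudes in $T$ by the cardinality $|T|$, using the Cauchy–Schwarz inequality. We keep the magnitudes, which lets us count all the iterations at once.

**Proposition 2.** *Let $N\ge1$ be an integer, let $E\ge0$, and let $G:[0,\infty)\to[0,\infty)$ be nondecreasing with $G(0)=0$. Suppose that $\|\mathbf R^j\|_F^2\le E+G(\mu_j)$ for $k\le j<k+N$. Then $\|\mathbf R^{k+N}\|_F^2\le E$ whenever*

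$$N\ge\int_0^\infty\frac{2G(s)}{s^3}\,ds.\tag{8}$$

*Proof.* Suppose that $\|\mathbf R^{k+N}\|_F^2>E$, and let $j$ range over $k,\dots,k+N-1$. Every $\mu_j$ is positive, since $G(0)=0$ and the residual norms do not increase.

For $s\ge\min_j\mu_j$, let $\ell$ be the first $j$ with $\mu_j\le s$. Summing (5) from $\ell$ onward gives

$$\sum_{j:\,\mu_j\le s}\mu_j^2\le\|\mathbf R^\ell\|_F^2-\|\mathbf R^{k+N}\|_F^2<G(\mu_\ell)\le G(s).\tag{9}$$

For smaller $s$ the sum is empty. Multiplying by $2s^{-3}$ and integrating, we obtain

$$N=\sum_j\mu_j^2\int_{\mu_j}^\infty\frac{2\,ds}{s^3}<\int_0^\infty\frac{2G(s)}{s^3}\,ds,$$

which contradicts (8). $\square$

Bounding the duration of a decreasing process by an integral of its reciprocal rate of progress is a classical device (see, e.g., [7]). Proposition 2 is a deterministic version of it.

## 3. ROBUSTNESS OF SOMP

### 3.1. Preliminaries

We need two scalar facts. First, the function $g$ of Proposition 1 vanishes up to $\alpha/2$, has slope $2$ up to $(\alpha+\beta)/2$, and is constant afterwards. For any $a>0$, substituting $s=au$ and integrating by parts gives

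$$\int_0^\infty\frac{2a^2g(s/a)}{s^3}\,ds=\int_{\alpha/2}^{(\alpha+\beta)/2}\frac{2\,du}{u^2}=\frac4\alpha-\frac4{\alpha+\beta}=c_*(\delta).\tag{10}$$

Second, (4) is weaker than the hypothesis of [2]. Indeed,

$$c_*(\delta)=\frac{8(1+\delta)}{(1-\delta)(3+\delta)}\le\frac{8}{3(1-\delta)^2}.$$

In (3) we have $\delta\le\sqrt\delta\le q<1$, so $\ln\frac2{1-q}\ge\ln2+\delta>\frac23(1+\delta)$. Therefore, for every $t>0$,

$$c''>(1+\delta)\,c_*(\delta)\ge c_*(\delta).\tag{11}$$

The same holds when $\delta_{\lambda^k}$ is replaced by $\delta$ in (3), as it is in [2, Theorem 2].

### 3.2. Robustness

**Theorem 1.** *Let $k,N\ge0$ be integers and let $\delta_{k+N+\lambda^k}\le\delta<1$. If $N\ge c_*(\delta)\lambda^k$, then*

$$\|\mathbf R^{k+N}\|_F\le\sqrt2\,\|\mathbf W\|_F.\tag{12}$$

*Proof.* If $\lambda^k=0$, then $S\subseteq S^{k+N}$, and least squares gives $\|\mathbf R^{k+N}\|_F\le\|\mathbf W\|_F$. Otherwise $N\ge1$. For $k\le j<k+N$ we have $\Lambda^j\subseteq\Lambda^k$ and $|S\cup S^j|\le k+N+\lambda^k$. By Proposition 1, we may therefore apply Proposition 2 with

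$$E=2\|\mathbf W\|_F^2,\qquad G(s)=\sum_{i\in\Lambda^k}a_i^2\,g(s/a_i).$$

By (10), the integral in (8) equals $c_*(\delta)\lambda^k\le N$. $\square$

For $N=\lceil c\lambda^k\rceil$, the RIP order is $k+\lceil(c+1)\lambda^k\rceil$. In view of (11), this proves [2, Theorem 1] for all its admissible parameters, with $C_0=\sqrt2$.

The signal error bounds follow by the usual pruning argument (cf. [5, Corollary 2.4]). By (11), the next statement contains [2, Theorem 2].

**Theorem 2.** *Let $\delta=\delta_{\lceil(c+1)K\rceil}<1$ and $c\ge c_*(\delta)$. For every joint $K$-sparse $\mathbf X$, SOMP with $N=\lceil cK\rceil$ iterations satisfies*

$$\|\mathbf X-\hat{\mathbf X}^N\|_F\le C_1\|\mathbf W\|_F,\qquad\|\mathbf X-\hat{\mathbf X}\|_F\le C\|\mathbf W\|_F,$$

*where*

$$C_1=\frac{1+\sqrt2}{\sqrt{1-\delta}},\qquad C=\frac{2+2C_1\sqrt{1+\delta}}{\sqrt{1-\delta}}.$$

*Proof.* All signals below are supported on $S\cup S^N$, which has at most $\lceil(c+1)K\rceil$ elements. Theorem 1 with $k=0$ gives

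$$\sqrt{1-\delta}\,\|\mathbf X-\hat{\mathbf X}^N\|_F\le\|\mathbf R^N-\mathbf W\|_F\le(1+\sqrt2)\|\mathbf W\|_F.$$

Let $\mathbf V$ be $\hat{\mathbf X}^N$ with the rows outside $\hat S$ replaced by zero. It is a best joint $K$-sparse approximation of $\hat{\mathbf X}^N$, so $\|\mathbf X-\mathbf V\|_F\le2\|\mathbf X-\hat{\mathbf X}^N\|_F\le2C_1\|\mathbf W\|_F$. Since $\hat{\mathbf X}$ fits $\mathbf Y$ at least as well as $\mathbf V$ does,

$$\begin{aligned}
\sqrt{1-\delta}\,\|\mathbf X-\hat{\mathbf X}\|_F&\le\|\mathbf Y-\mathbf\Phi\mathbf V\|_F+\|\mathbf W\|_F\\
&\le\sqrt{1+\delta}\,\|\mathbf X-\mathbf V\|_F+2\|\mathbf W\|_F.
\end{aligned}$$

This gives the second bound. $\square$

**Remark 1.** Since $c_*(0.029)<2.8$, robust recovery in $\lceil2.8K\rceil$ iterations holds under $\delta_{\lceil3.8K\rceil}\le0.029$, compared with $2\cdot10^{-5}$ in [2]. Likewise, $\lceil4.8K\rceil$ iterations suffice under $\delta_{\lceil5.8K\rceil}\le1/3$.

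**Remark 2.** The selection rule and the column norms enter only through (5). If (5) holds with $\mu_j^2/\nu$ in place of $\mu_j^2$, then the bounds in (9) gain a factor $\nu$. Theorems 1 and 2 then hold with $\nu c_*(\delta)$ in place of $c_*(\delta)$. There are two applications.

*(i) Unnormalized columns.* Projecting onto $\phi$ removes energy $\mu_j^2/\|\phi\|_2^2$, so we may take $\nu=1+\delta$. By (11), the theorems of [2] remain true without normalization.

*(ii) The $\ell_1$ rule.* Since $\|\mathbf v\|_2\le\|\mathbf v\|_1\le\sqrt r\|\mathbf v\|_2$ on $\mathbb R^r$, maximizing $\|\phi_i^T\mathbf R^j\|_1$ allows $\nu=r$.

A factor of order $r$ is unavoidable for this rule. Take $\mathbf\Phi=\mathbf I_{N+1}$ and $K=1$. Let the only nonzero row of $\mathbf X$ be $\mathbf X^1=(1,0,\dots,0)$. Let $\mathbf W$ have first row zero and all other entries equal to $2/r$. The $\ell_1$ rule selects the $N$ noise rows first, so

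$$\|\mathbf R^N\|_F=1,\qquad\|\mathbf X-\hat{\mathbf X}^N\|_F\ge1,\qquad\|\mathbf W\|_F=2\sqrt{N/r}.$$

A bound of either error by $C_0\|\mathbf W\|_F$ thus forces $N\ge r/(4C_0^2)$, even though $\delta=0$.

### 3.3. Fewer iterations

Zhang and Wang [2, Section 4] ask whether $2K$ iterations can suffice. We answer this by rescaling the rows of $\mathbf H$ in (7), instead of keeping or deleting them. The preceding proofs do not depend on this subsection.

**Theorem 3.** *Let $k,N\ge0$ be integers, $\delta_{k+N+\lambda^k}\le\delta<1$ and $t>0$. Put $\alpha=1-\delta$ and $b=(1+t)(1+\delta)$. Then $\|\mathbf R^{k+N}\|_F^2\le(1+1/t)\|\mathbf W\|_F^2$ whenever*

$$N\ge\frac{\lambda^k}{(\sqrt b-\sqrt{b-\alpha})^2}.\tag{13}$$

*Proof.* As before, we may assume $\lambda^k\ge1$. Put $E=(1+1/t)\|\mathbf W\|_F^2$ and fix $k\le j<k+N$. Let $\mathbf H$ agree with $\mathbf X-\hat{\mathbf X}^j$ outside $\Lambda^j$. For $i\in\Lambda^j$, set

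$$\mathbf H^i=\frac{h_i}{a_i}\mathbf X^i,\qquad h_i=\frac{(ba_i-\mu_j)_+}{b-\alpha}.$$

Then $\mathbf R^j-\mathbf\Phi\mathbf H=\mathbf W+\mathbf\Phi\mathbf Z$, where $\mathbf Z$ is supported on $\Lambda^j$ with row norms $|a_i-h_i|$. Young's inequality and (2) give $\|\mathbf W+\mathbf\Phi\mathbf Z\|_F^2\le E+b\|\mathbf Z\|_F^2$. Bounding the other two terms of (7) as in Proposition 1, we get

$$\begin{aligned}
\|\mathbf R^j\|_F^2&\le E+\sum_{i\in\Lambda^j}\left[b(a_i-h_i)^2+2\mu_jh_i-\alpha h_i^2\right]\\
&=E+\sum_{i\in\Lambda^j}\left[ba_i^2-\frac{(ba_i-\mu_j)_+^2}{b-\alpha}\right].
\end{aligned}$$

Each bracket is at most $ba_i^2$. It is nonpositive when $\mu_j\le\gamma a_i$, where $\gamma=b-\sqrt{b(b-\alpha)}>0$. Hence Proposition 2 applies with

$$G(s)=b\sum_{i\in\Lambda^k:\ \gamma a_i<s}a_i^2.$$

The integral in (8) equals $b\lambda^k/\gamma^2$, which is the right side of (13). $\square$

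For $\delta=t=1/30$, the coefficient of $\lambda^k$ in (13) is $900/(31-\sqrt{91})^2<2$. Thus $\delta_{3K}\le1/30$ implies $\|\mathbf R^{2K}\|_F\le\sqrt{31}\,\|\mathbf W\|_F$.

The coefficient tends to $1$ as $\delta,t\to0$. So for every $\varepsilon>0$, $\lceil(1+\varepsilon)K\rceil$ iterations suffice under an isometry bound depending only on $\varepsilon$. The signal error bounds follow as in Theorem 2, with $\sqrt{1+1/t}$ in place of $\sqrt2$.

## 4. CONCLUSION

We have derived the robustness theorems of [2] from one bound on the residual in terms of its largest correlation, followed by one integration. The proof weakens the RIP hypothesis and makes the constants explicit. The same two steps give uniform robust recovery in $\lceil(1+\varepsilon)K\rceil$ iterations. This count cannot be lowered to $K$ under an isometry bound independent of $K$ (see [4, Remark 3]). We do not know the largest isometry constant that is admissible for a given $\varepsilon$.

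## 5. REFERENCES

[1] J. A. Tropp, A. C. Gilbert, and M. J. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Processing*, vol. 86, no. 3, pp. 572–588, 2006.

[2] Y. Zhang and J. Wang, "Robust recovery of joint sparse signals via simultaneous orthogonal matching pursuit," School of Data Science, Fudan University.

[3] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[4] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?," *IEEE Transactions on Signal Processing*, vol. 64, no. 16, pp. 4194–4202, 2016. Numbering as in arXiv:1211.4293.

[5] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," *Constructive Approximation*, vol. 45, pp. 113–127, 2017. Numbering as in arXiv:1506.04779.

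[6] E. Livshitz and V. Temlyakov, "Sparse approximation and recovery by greedy algorithms," arXiv:1303.3595, 2013.

[7] R. M. Karp, E. Upfal, and A. Wigderson, "The complexity of parallel search," *Journal of Computer and System Sciences*, vol. 36, no. 2, pp. 225–253, 1988.
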